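\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\curC}{\mathcal C}
\newcommand{\curD}{\mathcal D}
\newcommand{\curE}{\mathcal E}
\newcommand{\curU}{\mathcal U}
\newcommand{\Tk}{\operatorname{Tk}}
\newcommand{\tk}{\operatorname{tk}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pcode}{\mathbf P_{\mathbf{Code}}}

\title{Every Open Convex Neural Code Lies Below\\ a Minimally Non-Convex Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

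\begin{document}
\maketitle

\begin{abstract}
A neural code is convex if it records the intersection pattern of open convex sets in some Euclidean space. Convex codes form a down-set in the poset $\pcode$ of neural codes, so they are characterized by their forbidden minors, the minimally non-convex codes. Jeffs and Trang described the covering steps by which one moves up this poset. We determine, up to a constant factor, how many steps are needed in the worst case to move from a convex code to a forbidden minor. Every convex code on $n$ neurons lies at most $12n+57$ steps below a minimally non-convex code, and the code of $n$ nested intervals needs at least $(n-1)/3$ steps. The forbidden minor can be chosen to have no local obstructions and to contain the given code as a link. This is an analogue for neural codes of the Mayhew--Newman--Whittle theorem on real-representable matroids. It follows that the minimally non-convex codes form a maximal antichain in $\pcode$, and that $2^{\Theta(N^{3/2})}$ of them have at most $N$ nonempty trunks. The number of all such codes has the same order in the exponent.
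\end{abstract}

\section{Introduction}
\label{sec:intro}

A place cell is a hippocampal neuron that fires when an animal occupies a particular region, called its place field \citep{od71}. Place fields are often close to convex. This led \citet{civy13} to ask which patterns of joint activity can be produced by convex regions. We first fix the terms of that question.

\begin{definition}[Codes and realizations]
A \textbf{code} is a family of subsets, called \textbf{codewords}, of a finite set of \textbf{neurons}. We require $\emptyset$ to be a codeword. Suppose that an open set $U_\nu\subseteq\R^d$ is given for each neuron $\nu$. The \textbf{codeword of a point} $z\in\R^d$ is $\{\nu\mid z\in U_\nu\}$. The family $\curU=(U_\nu)$ is a \textbf{realization} of the code formed by the codewords of all points.
\end{definition}

\begin{definition}[Convex and good-cover codes]
A code is \textbf{convex} if it has a realization by open convex sets in some $\R^d$, and \textbf{polytope convex} if these sets can be taken to be interiors of polytopes. It is a \textbf{good-cover code} if it has a realization in which every nonempty intersection of the sets is contractible.
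\end{definition}

We write codewords as strings, so that $12$ means $\{1,2\}$. The good-cover codes are exactly the codes with no local obstructions \citep{cfs19}. Every convex code is a good-cover code, but the converse fails \citep{lsw17}.

\citet{morphisms20} ordered codes by a minor relation and showed that convex codes form a down-set in the resulting poset $\pcode$. A code is \emph{minimally non-convex} if it is not convex and all its proper minors are. Jeffs proposed to characterize convexity by describing these forbidden minors, and proved that there are infinitely many. Infinite families without local obstructions were then found by \citet{sunflowers19} and by \citet{jly20}. In a related direction, \citet{klr23} proved that a code is polytope convex exactly when it lies below the code of a representable oriented matroid. They conjectured that all convex codes have this property, and \citet{bj23} confirmed it for codes realizable in the plane. With that conjecture in view, \citet{jt25} showed that the codes covering a given code in $\pcode$ arise from four constructions on isolated subsets.

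These constructions let one move up $\pcode$ one step at a time, and we ask what the resulting paths can reach. Losing convexity is easy. If $a,b,c$ are new neurons, then adding the codewords $ab$ and $ac$ to any code takes three steps and gives a non-convex code. The obstruction produced in this way has nothing to do with the original code, which can be discarded by passing to a minor. To reach a \emph{minimally} non-convex code, the original code has to become an indispensable part of the obstruction. To our knowledge, it was not known whether this is always possible. We show that it is, and that it takes a number of steps linear in the number of neurons, even if the code has exponentially many codewords.

\begin{theorem}
\label{thm:main}
For every convex code $\curD$ on $n$ neurons there is a minimally non-convex code $\curE>\curD$ with the following properties:
\begin{itemize}
\item[(i)] $\curE$ is at most $12n+57$ covering steps above $\curD$ and has at most $12n+57$ neurons,
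\item[(ii)] $\curD$ is isomorphic to the link of a codeword of $\curE$, and
\item[(iii)] $\curE$ is a good-cover code.
\end{itemize}
\end{theorem}

The number of steps cannot be improved by more than a constant factor.

\begin{theorem}
\label{thm:lower}
Every minimally non-convex code above the convex code $\{\emptyset,1,12,\dots,12\cdots n\}$ is at least $(n-1)/3$ covering steps above it.
\end{theorem}

The earlier results exhibit particular families of forbidden minors. Theorem~\ref{thm:main} shows that a complete list must contain every convex code as a link of one of its members, even after all codes with local obstructions are set aside. The closest result we know is in matroid theory. Confirming a conjecture of Geelen, \citet{mnw09} proved that every real-representable matroid is a minor of an excluded minor for real-representability. Their theorem suggested the qualitative part of ours. The two minor relations are different, and our proof does not use theirs.

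Section~\ref{sec:poset} collects the facts about $\pcode$ that we need. Section~\ref{sec:climb} gives the construction and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:consequences} draws consequences for listing and counting forbidden minors. The geometric realizations that support Section~\ref{sec:climb} are built in Appendix~\ref{sec:bent}.

\section{Minors and Covering Steps in $\pcode$}
\label{sec:poset}

We follow the conventions of \citet{jt25}.

\begin{definition}[Trunks and links]
The \textbf{trunk} of a set of neurons $\sigma$ in a code $\curC$ is $\Tk_\curC(\sigma)=\{c\in\curC\mid\sigma\subseteq c\}$. A trunk is \textbf{proper} if it is neither empty nor all of $\curC$. We write $\tk(\curC)$ for the number of nonempty trunks. The \textbf{link} of a codeword $\sigma$ is the code $\{c\setminus\sigma\mid c\in\Tk_\curC(\sigma)\}$.
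\end{definition}

Let $\widehat\curC$ denote the set of intersections of one or more codewords of $\curC$. The map $\sigma\mapsto\Tk_\curC(\sigma)$ is a bijection from $\widehat\curC$ to the nonempty trunks. Its inverse sends a trunk to the intersection of its members. Thus $\tk(\curC)=|\widehat\curC|$.

\begin{definition}[Morphisms and minors]
A map of codes is a \textbf{morphism} if preimages of proper trunks are proper trunks. A code $\curE$ is a \textbf{minor} of $\curC$, written $\curE\le\curC$, if there is a surjective morphism $\curC\to\curE$. The poset $\pcode$ consists of the isomorphism classes of codes with this order.
\end{definition}

\begin{proposition}
\label{prop:facts}
Let $\curC$ be a code.
\begin{itemize}
\item[(i)] Proper trunks $T_1,\dots,T_k$ of $\curC$ determine a morphism $c\mapsto\{i\mid c\in T_i\}$ from $\curC$ onto its image. If every proper trunk of $\curC$ is an intersection of some of the $T_i$, this morphism is an isomorphism.
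\item[(ii)] A surjective morphism $f:\curC\to\curE$ preserves inclusion of codewords, and $T\mapsto f^{-1}(T)$ is an injection from the nonempty trunks of $\curE$ to those of $\curC$. If $\tk(\curE)=\tk(\curC)$, then $f$ is an isomorphism.
\item[(iii)] If $\curE\le\curC$, then $\curC$ covers $\curE$ if and only if $\tk(\curC)=\tk(\curE)+1$.
\end{itemize}
\end{proposition}
\begin{proof}
See \citet[Section 2]{morphisms20} and \citet[Section 3]{sunflowers19}. For the present conventions, see \citet[Section 2 and Appendix A]{jt25}.
\end{proof}

Consequently, if $\curD\le\curE$, then every chain of covers from $\curD$ to $\curE$ has exactly $\tk(\curE)-\tk(\curD)$ steps. This is the number of \emph{covering steps} in Theorems~\ref{thm:main} and~\ref{thm:lower}.

Given a realization $\curU$ of $\curC$ and a subset $T\subseteq\curC$, let $\curU(T)$ be the set of points whose codeword belongs to $T$. Then $\curU(\Tk_\curC(\sigma))=\bigcap_{\nu\in\sigma}U_\nu$. The next observation is the argument behind \citet[Theorem 1.3]{morphisms20}.

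\begin{lemma}
\label{lem:push}
If $\curU$ realizes $\curC$ and $f:\curC\to\curE$ is a surjective morphism, then the sets $\curU(f^{-1}(\Tk_\curE(\nu)))$, where $\nu$ ranges over the neurons of $\curE$, realize $\curE$. In particular, the convex codes, the polytope convex codes and the good-cover codes are each closed under minors.
\end{lemma}
\begin{proof}
A point with codeword $c$ lies in the set indexed by $\nu$ exactly when $\nu\in f(c)$. Each of these sets is empty or an intersection of one or more members of $\curU$.
\end{proof}

\section{Climbing to a Minimally Non-Convex Code}
\label{sec:climb}

We will place $\curD$ below an explicit non-convex code $\Gamma(\curD)$, and then show that every non-convex minor of $\Gamma(\curD)$ still lies above $\curD$.

The code $\Gamma(\curD)$ describes the following arrangement. The place fields of $\curD$ sit in a central region, the \emph{hub}, and each one extends out of the hub as a \emph{petal}. Consecutive petals are joined by \emph{bridges}, so that petals and bridges form one cycle $V_0,V_1,V_2,\dots$, with the petals in the even positions. Each $V_j$ is the union of two pieces $L_j$ and $R_j$ whose overlap lies in $L_{j+1}$. A further set $W$ meets every $R_j$ and no $L_j$. If all the sets are convex, a point can be pushed around the cycle, always toward $W$, until it enters $W$. This is a contradiction, and it disappears as soon as any one of the petals coming from $\curD$ is allowed to bend.

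Forcing a segment through the overlap of two pieces is a device from \citet{lsw17}, which \citet{jly20} developed under the name of order-forcing. The petals are modeled on the sunflowers of \citet{sunflowers19}. A distance-decreasing argument was used for closed convex sets by \citet{cgik19}.

\begin{definition}[The cyclic extension]
\label{def:gamma}
Let $\curD$ be a code on $[n]=\{1,\dots,n\}$, and put $m=n+3$. Take neurons $v_j,\ell_j,r_j$ for $j\in\Z/2m\Z$, and four more neurons $w,s,s_-,s_+$. The \textbf{label} of a set of neurons is its intersection with $\{s,s_-,s_+\}$, and its \textbf{core} is the rest of the set. For $c\subseteq[n]$, put
\[
\bar c=\bigl\{v_{2i},\ \ell_{2i}\bigm| i\in c\cup\{0,n+1,n+2\}\bigr\}.
\]
The \textbf{cyclic extension} $\Gamma(\curD)$ consists of $\emptyset$ and the cores in Table~\ref{tab:cores}, labeled as follows:
\begin{itemize}
\item each of the four cores $\emptyset$, $w$, $v_0\ell_0$, $v_1\ell_1$ occurs with all three labels $ss_-$, $ss_-s_+$, $ss_+$;
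\item each core containing $r_0$ occurs with the label $ss_+$;
\item every other core occurs with the label $ss_-$.
\end{itemize}
\end{definition}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Type} & \textbf{Cores} & \textbf{Range}\\
\hline
hub & $\bar c$ & $c\in\curD$\\
\hline
single & $v_j\ell_j$,\quad $v_jr_j$,\quad $v_jr_jw$ & $j\in\Z/2m\Z$\\
\hline
double & $v_jr_jv_{j+1}\ell_{j+1}$,\quad $v_j\ell_jr_jv_{j+1}\ell_{j+1}$ & $j\in\Z/2m\Z$\\
\hline
outer & $\emptyset$,\quad $w$ & \\
\hline
\end{tabular}
\caption{The cores of the codewords of $\Gamma(\curD)$.}
\label{tab:cores}
\end{table}

In a realization of $\Gamma(\curD)$ we denote the sets by the corresponding capital letters $V_j$, $L_j$, $R_j$, $W$, $S$, $S_-$, $S_+$. We begin by counting trunks.

\begin{lemma}
\label{lem:count}
The core of any intersection of codewords of $\Gamma(\curD)$ is one of the following: $\bar c$ with $c\in\widehat\curD$; a single, double or outer core; or a singleton $v_j$. Exactly $\tk(\curD)$ intersections have a core of the first kind, and there are at most $12n+57$ others.
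\end{lemma}
\begin{proof}
We check that the listed family is closed under intersection. Take two distinct members, and consider the indices $j$ for which both contain $v_j$. Suppose there are at least two such indices. Since $2m\ge6$ and two even indices are never consecutive, either both members have the form $\bar c$, or they are the two nested double cores for the same $j$. In both cases the intersection is listed. If there is exactly one such index $j$, the intersection is $v_j$, $v_j\ell_j$ or $v_jr_j$, because only one member contains $\ell_jr_j$ and only one contains $v_jw$. If there is none, the intersection is $\emptyset$ or $w$.

Apart from the cores $\bar c$, the family has $10m+2+2m$ members. A core containing $r_0$ forces the label $ss_+$. A core containing $r_1$, or some $v_j$ with $j\notin\{0,1\}$, forces the label $ss_-$. This applies to every $\bar c$, and each $\bar c$ with $c\in\widehat\curD$ does occur. The remaining six cores are $\emptyset,w,v_0,v_1,v_0\ell_0,v_1\ell_1$. Every nonempty intersection contains $s$, so each of the six has at most four labels in nonempty intersections. Including the empty set, we obtain at most $(12m+2)+6\cdot3+1=12n+57$ intersections not of the first kind.
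\end{proof}

\begin{lemma}
\label{lem:nonconvex}
The code $\Gamma(\curD)$ is not convex.
\end{lemma}
\begin{proof}
Suppose it has a convex realization. Definition~\ref{def:gamma} gives, for every $j$,
\[
V_j=L_j\cup R_j\subseteq S=S_-\cup S_+,\qquad L_j\cap R_j\subseteq L_{j+1},\qquad L_j\cap W=\varnothing\ne R_j\cap W.
\]
It also gives $R_0\cap S_-=R_1\cap S_+=\varnothing$. Choose points $\omega_j\in R_j\cap W$ and $z_0\in L_0$. The convex hull $P$ of the points $\omega_j$ is a compact subset of $W$, and $\Delta=\conv(P\cup\{z_0\})$ is a compact subset of $S$.

We define points $z_t\in L_t\cap\Delta$ for all $t\ge0$, reading the indices of $L$, $R$, $V$ and $\omega$ modulo $2m$. The segment from $z_t$ to $\omega_t$ lies in $V_t$. It is connected and meets both of the open sets $L_t$ and $R_t$, so it contains a point
\[
z_{t+1}=(1-\lambda_t)z_t+\lambda_t\omega_t\in L_t\cap R_t\subseteq L_{t+1},\qquad 0\le\lambda_t\le1.
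\]
Distance to $P$ is a convex function that vanishes at $\omega_t$. Hence
\begin{equation}
\label{eq:descent}
\dist(z_{t+1},P)\le(1-\lambda_t)\dist(z_t,P).
\end{equation}

If $t\equiv1\pmod{2m}$, then $z_t\in R_0$ and $z_{t+1}\in R_1$. So $z_t\in\Delta\setminus S_-$ and $z_{t+1}\in\Delta\setminus S_+$. These two sets are compact and disjoint, and therefore lie at some distance $\rho>0$ from each other. It follows that $\lambda_t\ge\rho/\operatorname{diam}\Delta$ for infinitely many $t$. By \eqref{eq:descent}, $\dist(z_t,P)\to0$. As $W$ is an open set containing the compact set $P$, we have $z_t\in W$ for large $t$. This contradicts $L_t\cap W=\varnothing$.
\end{proof}

The proof used the convexity of every set in the cycle. The next proposition shows that when $\curD$ is convex, the obstruction needs the convexity of each of the petals $V_2,V_4,\dots,V_{2n+4}$.

\begin{proposition}[One bent petal]
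\label{prop:bent}
Let $\curD$ be a convex code on $[n]$ in which every neuron belongs to some codeword, and let $1\le k\le n+2$. Then $\Gamma(\curD)$ has a realization $\curU_k$ in which every set other than $V_{2k}$ is convex. If $\curD$ is polytope convex, these convex sets can be chosen to be interiors of polytopes.
\end{proposition}
\begin{proof}
See Appendix~\ref{sec:bent}.
\end{proof}

\begin{lemma}
\label{lem:other-trunks}
In the setting of Proposition~\ref{prop:bent}, let $T\ne\Tk(v_{2k})$ be a proper trunk of $\Gamma(\curD)$. Then $\curU_k(T)$ is an intersection of sets of $\curU_k$ other than $V_{2k}$. Moreover, $\Gamma(\curD)$ is a good-cover code.
\end{lemma}
\begin{proof}
Let $\sigma\ne\emptyset$ be the intersection of the members of $T$. Then $\curU_k(T)$ is the intersection of the sets indexed by $\sigma$. If $v_{2k}\notin\sigma$, there is nothing to prove. If $\sigma$ contains $\ell_{2k}$ or $r_{2k}$, then $V_{2k}$ can be omitted from the intersection. In the remaining case, Lemma~\ref{lem:count} shows that the core of $\sigma$ is $v_{2k}$. Every codeword containing $v_{2k}$ has the label $ss_-$, so $T=\Tk(v_{2k})$, which was excluded.

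Thus every nonempty intersection of sets of $\curU_k$ is convex or equals $V_{2k}$. The set $V_{2k}=L_{2k}\cup R_{2k}$ is star-shaped about any point of the nonempty set $L_{2k}\cap R_{2k}$, so it is contractible.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Deleting neurons that belong to no codeword does not change the isomorphism class of $\curD$, so we assume there are none. Put $\curC=\Gamma(\curD)$. By Lemma~\ref{lem:nonconvex}, $\curC$ has a non-convex minor. Let $\curE$ be one with the fewest nonempty trunks. Then $\curE$ is minimally non-convex. It is a good-cover code by Lemmas~\ref{lem:push} and~\ref{lem:other-trunks}, which proves (iii). Fix a surjective morphism $f:\curC\to\curE$.

We claim that for each $k\in\{1,\dots,n+2\}$ there is a neuron $\nu_k$ of $\curE$ with
\begin{equation}
\label{eq:survive}
f^{-1}(\Tk_\curE(\nu_k))=\Tk_\curC(v_{2k}).
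\end{equation}
Otherwise, apply Lemma~\ref{lem:push} to $\curU_k$. By Lemma~\ref{lem:other-trunks}, the resulting realization of $\curE$ consists of convex sets, which is impossible.

The codewords of $\curC$ that contain both $v_{2n+2}$ and $v_{2n+4}$ are exactly those with a hub core. By \eqref{eq:survive}, the map
\[
\varphi:\curD\longrightarrow T^*:=\Tk_\curE(\nu_{n+1}\nu_{n+2}),\qquad\varphi(c)=f(\bar c\cup\{s,s_-\}),
\]
is surjective. For $k\in[n]$, we have $\nu_k\in\varphi(c)$ if and only if $k\in c$. Hence $\varphi$ is a bijection. The morphism on $\curE$ determined by the proper trunks $T^*\cap\Tk_\curE(\nu_k)$, for $k\in[n]$, equals $\varphi^{-1}$ on $T^*$ and sends every other codeword to $\emptyset$. Its image is $\curD$. Therefore $\curD\le\curE$, and the inequality is strict because $\curD$ is convex.

The codeword $\sigma=\varphi(\emptyset)$ is contained in every member of $T^*$, so $T^*=\Tk_\curE(\sigma)$. The bijection $\varphi$ carries $\Tk_\curD(\tau)$ to $T^*\cap\Tk_\curE(\{\nu_k\mid k\in\tau\})$. Conversely, a nonempty trunk of $\curE$ contained in $T^*$ pulls back under $f$ to a trunk of $\curC$, and then under $c\mapsto\bar c\cup\{s,s_-\}$ to a trunk of $\curD$. So $c\mapsto\varphi(c)\setminus\sigma$ is an isomorphism from $\curD$ to the link of $\sigma$. This proves (ii).

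Lemma~\ref{lem:count} gives $\tk(\curE)\le\tk(\curC)\le\tk(\curD)+12n+57$, which bounds the number of covering steps. To bound the number of neurons, call $\Tk_\curC(\bar c)$ with $c\in\widehat\curD$ a \emph{hub trunk}. At most $12n+57$ proper trunks of $\curE$ have a preimage that is not a hub trunk, and the trunks $\Tk_\curE(\nu_k)$ are among them. Every hub trunk is an intersection of trunks $\Tk_\curC(v_{2k})$ with $1\le k\le n+2$. By \eqref{eq:survive}, every remaining proper trunk of $\curE$ is then an intersection of some of the $\Tk_\curE(\nu_k)$. By Proposition~\ref{prop:facts}(i), we may replace $\curE$ by an isomorphic code on at most $12n+57$ neurons. This proves (i).
\end{proof}

The same construction applies to the codes below representable oriented matroids, that is, to the polytope convex codes.

\begin{corollary}
\label{cor:polytope}
Every polytope convex code on $n$ neurons lies at most $12n+57$ covering steps below a code that is not polytope convex and whose proper minors are all polytope convex.
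\end{corollary}
\begin{proof}
In the preceding proof, let $\curE$ have the fewest nonempty trunks among the minors of $\Gamma(\curD)$ that are not polytope convex. The last sentence of Proposition~\ref{prop:bent} and Lemma~\ref{lem:other-trunks} give \eqref{eq:survive}. The rest of the proof is unchanged.
\end{proof}

\section{A Lower Bound on the Number of Covering Steps}
\label{sec:lower}

An open convex set can always be inserted between two strictly nested open convex sets. A minimally non-convex code therefore cannot contain a long chain of trunks unless many other trunks interact with the chain.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The code $\curD=\{\emptyset,1,12,\dots,12\cdots n\}$ is realized by nested intervals and has $n+1$ nonempty trunks. Let $\curE\ge\curD$ be minimally non-convex. Pulling back the trunks of $\curD$ gives a chain of trunks
\[
\curE=T_0\supsetneq T_1\supsetneq\dots\supsetneq T_n\ne\varnothing .
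\]
The number $e$ of other nonempty trunks of $\curE$ is the number of covering steps from $\curD$ to $\curE$. For each such trunk $T$, put
\[
\alpha(T)=\max\{i\mid T\subseteq T_i\},\qquad \beta(T)=\min\{i\mid T_i\subseteq T\},
\]
where $\min\varnothing=\infty$. Suppose that $3e<n-1$. Then some $i\in\{1,\dots,n-1\}$ differs from $\alpha(T)$, $\alpha(T)+1$ and $\beta(T)$ for all $e$ of these trunks. For this $i$:
\begin{itemize}
\item[(a)] every trunk strictly containing $T_i$ contains $T_{i-1}$, and
\item[(b)] every trunk contained in $T_{i-1}$, other than $T_{i-1}$ and $T_i$, is contained in $T_{i+1}$.
\end{itemize}

By Proposition~\ref{prop:facts}(i), we may take the neurons of $\curE$ to be its proper trunks, identifying a codeword with the set of proper trunks that contain it. Let $\curE'$ be the minor obtained by deleting the neuron $T_i$. By (a), $T_i$ is not an intersection of other trunks. So $\tk(\curE')<\tk(\curE)$, and $\curE'$ has a convex realization $(U_T)$ in some $\R^d$. Put $U_{T_0}=\R^d$.

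If a trunk $T\ne T_i$ contains a codeword of $T_{i-1}\setminus T_{i+1}$, then $T\cap T_{i-1}$ is $T_{i-1}$ or $T_i$ by (b), and so $T\supseteq T_{i-1}$ by (a). Hence $T_{i-1}\setminus T_{i+1}$ consists of exactly two codewords, $\sigma$ and $\sigma\cup\{T_i\}$, where $\sigma$ is the set of proper trunks containing $T_{i-1}$. In the realization of $\curE'$ we have $\varnothing\ne U_{T_{i+1}}\subsetneq U_{T_{i-1}}$, and every point of $U_{T_{i-1}}\setminus U_{T_{i+1}}$ has the codeword $\sigma$.

An open convex set is the interior of its closure. So there is a point $z\in U_{T_{i-1}}$ outside the closure of $U_{T_{i+1}}$. Choose a linear function $g$ whose supremum on $U_{T_{i+1}}$ is less than $g(z)$, and put $U_{T_i}=U_{T_{i-1}}\cap\{g<g(z)\}$. This set is open and convex, and $U_{T_{i+1}}\subsetneq U_{T_i}\subsetneq U_{T_{i-1}}$. Adding it to the realization adds the neuron $T_i$ to the codewords of points in $U_{T_{i+1}}$, splits $\sigma$ into $\sigma$ and $\sigma\cup\{T_i\}$, and changes nothing else. The result is a convex realization of $\curE$, a contradiction. Thus $e\ge(n-1)/3$.
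\end{proof}

\section{Listing and Counting Minimally Non-Convex Codes}
\label{sec:consequences}

A list of forbidden minors provides certificates of non-convexity. By Theorem~\ref{thm:main}, it also provides a certificate for every convex code.

\begin{corollary}
\label{cor:antichain}
The minimally non-convex codes form a maximal antichain in $\pcode$. Moreover:
\begin{itemize}
\item[(i)] convexity of codes is decidable if and only if some algorithm lists the minimally non-convex codes, in any order, and
\item[(ii)] every convex code is polytope convex if and only if every code covered by a minimally non-convex good-cover code is polytope convex.
\end{itemize}
\end{corollary}
\begin{proof}
These codes form an antichain by minimality. Every non-convex code has one of them as a minor, and every convex code is a proper minor of one of them by Theorem~\ref{thm:main}. So the antichain is maximal.

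For (i), note that the minor relation can be tested by trying all maps. Given $\curD$, read the list until it produces a code $\curE$ comparable with $\curD$. Then $\curD$ is convex exactly when $\curD<\curE$. Conversely, if convexity is decidable, one obtains a list by testing each code and its finitely many minors.

For (ii), a code covered by a minimally non-convex code is convex. By Theorem~\ref{thm:main}, every convex code is a minor of a code covered by a minimally non-convex good-cover code. Now apply Lemma~\ref{lem:push}.
\end{proof}

For the counting result we use two published theorems. A code that contains all intersections of its maximal codewords is convex \citep{cgik19}. The number of lattices with $N$ elements is $2^{O(N^{3/2})}$ \citep{kw80}. Our use of projective planes follows the lower bound of \citet{kl71} for the number of lattices.

\begin{corollary}
\label{cor:count}
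Up to isomorphism, there are
\begin{itemize}
\item[(i)] $2^{2^{\Theta(M)}}$ minimally non-convex codes on at most $M$ neurons, and
\item[(ii)] $2^{\Theta(N^{3/2})}$ minimally non-convex codes with at most $N$ nonempty trunks.
\end{itemize}
The same estimates hold for minimally non-convex good-cover codes, and for all codes.
\end{corollary}
\begin{proof}
We prove the upper bounds for all codes. There are at most $2^{2^M}$ codes on $[M]$. A code $\curC$ is determined up to isomorphism by the poset $\widehat\curC$ together with its subset $\curC$. Adjoining a greatest element to $\widehat\curC$ gives a lattice with $\tk(\curC)+1$ elements. So at most $2^{N}\cdot2^{O(N^{3/2})}$ codes have at most $N$ nonempty trunks.

We prove the lower bounds for minimally non-convex good-cover codes. A minor of $\curE$ on the neuron set $[n]$ is determined by the preimages of the trunks of its $n$ neurons. So $\curE$ has at most $(\tk(\curE)+1)^n$ such minors.

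For (i), all $2^{2^n-2}$ codes on $[n]$ that contain the codeword $[n]$ are convex. By Theorem~\ref{thm:main}, each is a minor of a minimally non-convex good-cover code with at most $12n+57$ neurons and at most $2^n+12n+57$ nonempty trunks. Hence there are at least $2^{2^n-O(n^2)}$ isomorphism classes of such codes. Take $n=\lfloor(M-57)/12\rfloor$.

For (ii), let $q$ be a prime and identify $[n]$, where $n=q^2+q+1$, with the points of a projective plane of order $q$. Choose a subset with at least two points from each line. These $n$ subsets, the singletons and $\emptyset$ form a code that is closed under intersection. This code is convex and has $2n+1$ nonempty trunks. Different choices give different codes, so we obtain $(2^{q+1}-q-2)^n\ge2^{qn}$ codes. Each is a minor of a minimally non-convex good-cover code with at most $14n+58$ nonempty trunks. The number of the latter is therefore at least $2^{qn}/(14n+59)^n=2^{\Omega(n^{3/2})}$. By Bertrand's postulate, for large $N$ we can choose $q$ with $14n+58\le N$ and $n=\Omega(N)$.
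\end{proof}

\begin{remark}
The code $\Gamma(\curD)$ is explicit, but we do not identify which of its minors are minimally non-convex. Our results concern open convexity with no bound on the dimension: Appendix~\ref{sec:bent} uses $2n+6$ additional dimensions. We make no claim about closed convex codes or about convexity in a fixed $\R^d$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bukh and Jeffs(2023)]{bj23}
B.~Bukh and R.~A. Jeffs. Planar convex codes are decidable. \emph{SIAM Journal on Discrete Mathematics}, 37, 2023. arXiv:2207.06290.

\bibitem[Chen et~al.(2019)]{cfs19}
A.~Chen, F.~Frick, and A.~Shiu. Neural codes, decidability, and a new local obstruction to convexity. \emph{SIAM Journal on Applied Algebra and Geometry}, 3:44--66, 2019.

\bibitem[Cruz et~al.(2019)]{cgik19}
J.~Cruz, C.~Giusti, V.~Itskov, and B.~Kronholm. On open and closed convex codes. \emph{Discrete \& Computational Geometry}, 61:247--270, 2019.

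\bibitem[Curto et~al.(2013)]{civy13}
C.~Curto, V.~Itskov, A.~Veliz-Cuba, and N.~Youngs. The neural ring: an algebraic tool for analyzing the intrinsic structure of neural codes. \emph{Bulletin of Mathematical Biology}, 75:1571--1611, 2013.

\bibitem[Jeffs(2019)]{sunflowers19}
R.~A. Jeffs. Sunflowers of convex open sets. \emph{Advances in Applied Mathematics}, 111:101935, 2019. arXiv:1810.03741.

\bibitem[Jeffs(2020)]{morphisms20}
R.~A. Jeffs. Morphisms of neural codes. \emph{SIAM Journal on Applied Algebra and Geometry}, 4:99--122, 2020. arXiv:1806.02014.

\bibitem[Jeffs et~al.(2020)]{jly20}
R.~A. Jeffs, C.~Lienkaemper, and N.~Youngs. Order-forcing in neural codes. arXiv:2011.03572, 2020.

\bibitem[Jeffs and Trang(2025)]{jt25}
R.~A. Jeffs and T.-T. Trang. Covering relations in the poset of combinatorial neural codes. arXiv:2512.04241, 2025.

\bibitem[Kleitman and Winston(1980)]{kw80}
D.~J. Kleitman and K.~J. Winston. The asymptotic number of lattices. \emph{Annals of Discrete Mathematics}, 6:243--249, 1980.

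\bibitem[Klotz and Lucht(1971)]{kl71}
W.~Klotz and L.~Lucht. Endliche Verb\"ande. \emph{Journal f\"ur die reine und angewandte Mathematik}, 247:58--68, 1971.

\bibitem[Kunin et~al.(2023)]{klr23}
A.~B. Kunin, C.~Lienkaemper, and Z.~Rosen. Oriented matroids and combinatorial neural codes. \emph{Combinatorial Theory}, 3(1), \#14, 2023.

\bibitem[Lienkaemper et~al.(2017)]{lsw17}
C.~Lienkaemper, A.~Shiu, and Z.~Woodstock. Obstructions to convexity in neural codes. \emph{Advances in Applied Mathematics}, 85:31--59, 2017.

\bibitem[Mayhew et~al.(2009)]{mnw09}
D.~Mayhew, M.~Newman, and G.~Whittle. On excluded minors for real-representability. \emph{Journal of Combinatorial Theory, Series B}, 99:685--689, 2009.

\bibitem[O'Keefe and Dostrovsky(1971)]{od71}
J.~O'Keefe and J.~Dostrovsky. The hippocampus as a spatial map. Preliminary evidence from unit activity in the freely-moving rat. \emph{Brain Research}, 34:171--175, 1971.

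\end{thebibliography}

\appendix

\section{Realizations with one bent petal}
\label{sec:bent}

This appendix proves Proposition~\ref{prop:bent}. Fix $\curD$ and $k$ as in that statement. We build the petals and bridges in cyclic order, starting from petal $k$. Each overlap $L_j\cap R_j$ is placed closer to a fixed hyperplane than the one before. The bent petal closes the cycle by leading away from that hyperplane again.

\subsection{The hub}

We use the maximum norm, and $B(p,\rho)$ denotes the open cube with center $p$ and radius $\rho$. For a nonempty bounded open convex set $G$ and a point $p$, put
\[
G*p=\{\lambda z+(1-\lambda)p\mid z\in G,\ 0<\lambda\le1\}.
\]
This is the interior of $\conv(G\cup\{p\})$. It contains $G$ and has $p$ in its closure.

Take a convex realization $U_1,\dots,U_n$ of $\curD$ in $\R^d$ with $d\ge1$. After intersecting with a large open cube and rescaling, we may assume that $U_i\subseteq(-\frac12,\frac12)^d$ for all $i\in[n]$. Put $U_0=U_{n+1}=U_{n+2}=(-1,1)^d$. From now on the index $i$ ranges over $\Z/m\Z$. Choose points $u_i\in U_i$ and a number $0<\eta<1/(100m)$ such that $B(u_i,5\eta)\subseteq U_i$ for all $i$.

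We work in $\R^d\times\R^m\times\R^m$ with coordinates $(u,x,y)$, and write $e_i$ for the standard basis vectors of $\R^m$. Define the hub $H$ and the cylinders $Z_i$ by
\[
H=(-1,1)^d\times(-\eta,\eta)^{2m},\qquad
Z_i=\{(u,x,y)\mid u\in U_i\text{ and }|x_{i'}|,|y_{i'}|<\eta\text{ for all }i'\ne i\}.
\]
Put $H_i=H\cap Z_i$. Then $H_0=H$, and two distinct cylinders meet only inside $H$. Next put
\[
a_i=(u_i,e_i,0),\qquad p_i=(u_i,0,e_i),\qquad q_i=2a_{i+1}-p_i,\qquad A_i=Z_i\cap B(a_i,5\eta).
\]
Note that $B(p_i,\eta)\subseteq Z_i$. The \emph{height}
\[
h=1-\sum_i(x_i+y_i)
\]
vanishes at all the points $a_i,p_i,q_i$ and exceeds $\frac12$ on $H$. We call a set \emph{raised} if $h$ has a positive infimum on it.

\subsection{Bridges}

Suppose we are given a nonempty, raised, open convex set $Q_i\subseteq B(p_i,\eta)$. Define
\[
V_{2i+1}=Q_i*q_i,\qquad L_{2i+1}=V_{2i+1}\cap\{y_i>0\},\qquad R_{2i+1}=V_{2i+1}\cap\{y_i<\eta\},
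\]
and put $J_{i+1}=V_{2i+1}\cap\{|y_i|<\eta\}$. The coordinate $y_i$ takes every value in $(-1,1-\eta]$ on $V_{2i+1}$, so all these sets are nonempty.

\begin{lemma}
\label{lem:bridge}
The following hold.
\begin{itemize}
\item[(i)] On $V_{2i+1}$ we have $x_{i+1}+y_i>1-2\eta$, and all other $x$- and $y$-coordinates have absolute value less than $\eta$.
\item[(ii)] $J_{i+1}\subseteq A_{i+1}$.
\item[(iii)] $L_{2i+1}$ and $J_{i+1}$ are raised.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a point $z'=\lambda z+(1-\lambda)q_i$ with $z\in Q_i$ and $0<\lambda\le1$. It lies at distance less than $\eta$ from
\[
\lambda p_i+(1-\lambda)q_i=a_{i+1}+\tau(p_i-a_{i+1}),\qquad\tau=2\lambda-1.
\]
The latter point has $y_i=\tau$ and $x_{i+1}=1-\tau$, and its other $x$- and $y$-coordinates vanish. This proves (i). If $z'\in J_{i+1}$, then $|\tau|<2\eta$. Since $\|p_i-a_{i+1}\|\le2$, we get $z'\in B(a_{i+1},5\eta)$. In particular the $u$-coordinate of $z'$ lies in $U_{i+1}$. Together with (i) and $|y_i|<\eta$, this gives $z'\in Z_{i+1}$ and proves (ii). Finally, if $y_i>-\eta$ at $z'$, then $\tau>-2\eta$ and so $\lambda>\frac13$. Thus $h(z')=\lambda h(z)>\frac13\inf_{Q_i}h$, which proves (iii).
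\end{proof}

\subsection{Petals}

\begin{lemma}
\label{lem:petals}
There are open convex sets $L_{2i},R_{2i},Q_i$ for $i\in\Z/m\Z$, with each $Q_i$ raised, such that the following hold for the bridges built from the sets $Q_i$:
\begin{itemize}
\item[(i)] $H_i\cup J_i\subseteq L_{2i}\subseteq Z_i\cap B(0,4)$, and $L_{2i}$ is raised;
\item[(ii)] $R_{2i}\subseteq B(p_i,\eta)$, and $p_i$ lies in the closure of $R_{2i}$;
\item[(iii)] $\varnothing\ne L_{2i}\cap R_{2i}\subsetneq Q_i\subseteq R_{2i}$, and $L_{2i}\cap V_{2i+1}\subseteq R_{2i}$;
\item[(iv)] $V_{2i}:=L_{2i}\cup R_{2i}$ is convex for every $i\ne k$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Step 1: starting the bent petal.} Put $G_k=\conv(H_k\cup A_k)$, $b=(u_k,0,(1-\frac\eta2)e_k)$ and $g=x_{k+1}+y_k$. Then $G_k*b\subseteq Z_k\cap B(0,4)$. We have $g<6\eta$ on $G_k$, while
\[
g(b)=1-\tfrac\eta2,\qquad g(p_k)=g(q_k)=1,\qquad h(b)=\tfrac\eta2 .
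\]
As $\gamma$ increases to $g(b)$, the nonempty set $K=(G_k*b)\cap\{g>\gamma\}$ shrinks to the point $b$. Fix $\gamma<g(b)$ so that $K\subseteq B(p_k,\eta)\cap\{h>\frac\eta4\}$. Define
\[
R_{2k}=K*p_k,\qquad Q_k=R_{2k}\cap\{h>\tfrac\eta8\}.
\]
Then (ii) holds for $i=k$. The height takes every value in $(0,\frac\eta4]$ on $R_{2k}$, so $K\subsetneq Q_k$. The set $Q_k$ determines the bridge $V_{2k+1}$ and the set $J_{k+1}$. Since $g>\gamma$ on $K$ and at $p_k$ and $q_k$, we have
\begin{equation}
\label{eq:cap}
K\subseteq R_{2k}\cap V_{2k+1},\qquad R_{2k}\cup V_{2k+1}\subseteq\{g>\gamma\}.
\end{equation}
We postpone the definition of $L_{2k}$.

\textbf{Step 2: the convex petals.} Treat $i=k+1,k+2,\dots,k+m-1$ in this order. The set $J_i$ has already been built. By Lemma~\ref{lem:bridge}, $G_i=\conv(H_i\cup J_i)$ is a raised open subset of $Z_i\cap B(0,4)$. Put $V_{2i}=G_i*p_i$, which also lies in $Z_i\cap B(0,4)$. Since $h(p_i)=0$, the set $V_{2i}\cap\{h<3\theta\}$ shrinks to $p_i$ as $\theta$ decreases to $0$. Choose $\theta_i>0$ so that this set lies in $B(p_i,\eta)$ for $\theta=\theta_i$, and so that $3\theta_i<\inf_{G_i}h$. Define
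\[
L_{2i}=V_{2i}\cap\{h>2\theta_i\},\qquad
R_{2i}=V_{2i}\cap\{h<3\theta_i\},\qquad
Q_i=V_{2i}\cap\{\theta_i<h<3\theta_i\}.
\]
The set $Q_i$ determines $V_{2i+1}$ and $J_{i+1}$. Properties (i), (ii) and (iv) are immediate. Property (iii) holds because the height takes every value in $(0,3\theta_i)$ on $V_{2i}$, and is less than $3\theta_i$ on $V_{2i+1}=Q_i*q_i$.

\textbf{Step 3: closing the cycle.} The last round of Step 2 produces a raised set $J_k\subseteq A_k$. Choose $0<\theta_k<\min(\frac\eta4,\inf_{J_k}h)$ and put
\[
L_{2k}=(G_k*b)\cap\{h>\theta_k\}.
\]
This set contains $H_k$, $J_k$ and $K$, so (i) holds. Moreover, $L_{2k}\cap\{g>\gamma\}=K$. By \eqref{eq:cap}, we get $L_{2k}\cap R_{2k}=L_{2k}\cap V_{2k+1}=K$, which gives (iii).
\end{proof}

\subsection{The code of the arrangement}

All the sets $V_j$ lie in $B(0,4)$, and all the sets $L_j$ are raised. Choose $0<\varepsilon<1$ smaller than the infimum of $h$ on every $L_j$. Complete the family $\curU_k$ by setting
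\[
S=B(0,10),\qquad S_-=S\cap\{y_0<\tfrac23\},\qquad S_+=S\cap\{y_0>\tfrac13\},\qquad W=S\cap\{h<\varepsilon\}.
\]

\begin{proof}[Proof of Proposition~\ref{prop:bent}]
Every set of $\curU_k$ is open, and every set other than $V_{2k}$ is convex. If $U_1,\dots,U_n$ are interiors of polytopes, then so are these convex sets, since we have only taken interiors of convex hulls and intersections with open half-spaces. It remains to show that $\curU_k$ realizes $\Gamma(\curD)$. We record three facts.

\begin{itemize}
\item[(a)] \emph{No bridge meets $H$. A point outside $H$ lies in at most two of the sets $V_j$, and if it lies in two, they are consecutive.}

Distinct petals meet only in $H$, since $V_{2i}\subseteq Z_i$. By Lemma~\ref{lem:bridge}(i), one of $x_{i+1}$ and $y_i$ exceeds $\eta$ at each point of $V_{2i+1}$. So this bridge misses $H$, every other bridge, and every $Z_{i'}$ with $i'\notin\{i,i+1\}$. As $2m\ge6$, no three indices are pairwise consecutive.

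\item[(b)] \emph{For every $j$, we have $\varnothing\ne L_j\cap R_j\subsetneq V_j\cap V_{j+1}\subseteq R_j\cap(L_{j+1}\setminus R_{j+1})$.}

For $j=2i$, Lemma~\ref{lem:petals}(iii) gives $\varnothing\ne L_j\cap R_j\subsetneq Q_i\subseteq V_j\cap V_{j+1}\subseteq R_j$. On $R_j$ we have $y_i>1-\eta$, and such points of $V_{j+1}$ lie in $L_{j+1}\setminus R_{j+1}$. For $j=2i+1$, we have $J_{i+1}\subseteq L_{j+1}\subseteq V_{j+1}\subseteq\{|y_i|<\eta\}$. Hence $V_j\cap V_{j+1}=J_{i+1}$. This set lies in $R_j$ and strictly contains the nonempty set $L_j\cap R_j=V_j\cap\{0<y_i<\eta\}$. It misses $R_{j+1}$, because $|y_{i+1}|<\eta$ on $V_j$.

\item[(c)] \emph{$W$ misses every $L_j$ and meets every $R_j$.}

The first statement is the choice of $\varepsilon$. The second holds because $p_i$ and $q_i$ have height $0$ and lie in the closures of $R_{2i}$ and $R_{2i+1}$, respectively.
\end{itemize}

Points outside $S$ have the empty codeword. We now determine the cores of the points of $S$.

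\textbf{Hub cores.} A point $(u,x,y)\in H$ lies in no bridge and in no $R_{2i}$. It is not in $W$, since $H=H_0\subseteq L_0$. By Lemma~\ref{lem:petals}, it lies in $L_{2i}$ if $u\in U_i$, and outside $V_{2i}$ otherwise. So the cores of the points of $H$ are exactly the sets $\bar c$ with $c\in\curD$.

\textbf{Double cores.} By (a), (b) and (c), a point of $V_j\cap V_{j+1}$ has one of the two double cores with index $j$, and both occur.

\textbf{Single cores.} Consider a point outside $H$ that lies in exactly one set $V_j$. By (b), it lies in exactly one of $L_j$ and $R_j$. By (c), its core is $v_j\ell_j$, $v_jr_j$ or $v_jr_jw$. We show that all three occur.

A point of $R_j\cap W$ lies in no $L_{j'}$, so it lies neither in $H$ nor in a second set $V_{j'}$. Its core is $v_jr_jw$. The connected set $R_j$ is not covered by its disjoint nonempty open subsets $R_j\cap W$ and $R_j\cap V_{j+1}$, and it misses $H$ and $V_{j-1}$. So $v_jr_j$ occurs. Likewise, the open subsets $L_j\cap V_{j-1}$, $L_j\cap V_{j+1}$ and $L_j\cap H$ of the connected set $L_j$ are pairwise disjoint, and the first two are nonempty. They do not cover $L_j$, so $v_j\ell_j$ occurs.

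\textbf{Outer cores.} A point of $S$ that lies in no $V_j$ has the core $\emptyset$ or $w$. Take $u=(5,\dots,5)$, $x_0=\pm5$ and $y_0\in\{\frac14,\frac12,\frac34\}$, with all other coordinates zero. These six points give both cores with each of the labels $ss_-$, $ss_-s_+$, $ss_+$. No other label occurs in $S$.

\textbf{The remaining labels.} We have $y_0>1-\eta$ on $R_0$, so every core containing $r_0$ has the label $ss_+$. We have $y_0<\eta$ on $R_1$ and on every $V_j$ with $j\notin\{0,1\}$. So every core containing $r_1$ or such a $v_j$ has the label $ss_-$. This leaves the cores $v_0\ell_0$ and $v_1\ell_1$.

The convex set $L_0$ contains $H$ and meets $R_0$, so it has points with each of the values $y_0=\frac14,\frac12,\frac34$. The same is true of $L_1$. Such points avoid $R_0$, $R_1$, $W$ and every $V_j$ with $j\notin\{0,1\}$. They also avoid $V_0\cap V_1$, which lies in $R_0$. Hence $v_0\ell_0$ and $v_1\ell_1$ occur with all three labels.

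The codewords we have found are exactly those of Definition~\ref{def:gamma}, so $\curU_k$ realizes $\Gamma(\curD)$.
\end{proof}

\end{document}
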